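# The Price of Speed: A Tight Gap for Latency Inference in Hawkes Processes under Gap-ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

Hawkes processes with finite-support parametric kernels are used to estimate the latency with which one stream of events triggers another. FaDIn fits such kernels by gradient descent on a discretized least-squares loss. This loss is not convex, and its theory concerns the global minimizer. This work determines how close a fast algorithm can come to that minimizer in the worst case.

We consider one component of a $p$-dimensional process with bounded rates, whose excitation matrix satisfies $\|A\|\le2$ and $\|(I-A)^{-1}\|\le R$. The kernels of this component are Raised Cosines with shapes in a fixed finite dictionary. The observation time $T$ and the inverse stepsize are polynomially large. The global minimizer then has excess loss of order $p/T$, which is minimax, and a polynomial-time estimator attains $R^2p/T$. Under the Gap Exponential Time Hypothesis (Gap-ETH), no estimator that returns unimodal kernels in time $2^{cp}$ improves on the second rate. Under the same hypothesis, there are networks on which the global minimizer correctly labels 99% of the latencies as early or late, while every algorithm running in time $2^{cp}$ needs a recording of order $R^2$ times longer to reach 51%. For misspecified kernels, the optimal approximation ratio for the excess loss is also of order $R^2$, unless P = NP.

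## 1. Introduction

Multivariate Hawkes processes (MHP; Hawkes, 1971) describe streams of events that excite one another. Each interaction is encoded by a kernel, and the kernels are usually estimated by maximum likelihood or by least squares. When they are linear combinations of known functions, both problems are convex. Least-squares estimators then satisfy non-asymptotic guarantees (Reynaud-Bouret & Schbath, 2010; Hansen et al., 2015). For a known exponential kernel, the observation time needed to recover the network has also been studied (Linkerhägner et al., 2026).

Convexity is lost when the position of a kernel is unknown. This is the situation in neuroscience, where the latency of a response is the quantity of interest. Staerman et al. (2023) introduced FaDIn for this purpose. Their method uses finite supports, a time grid and precomputations to make each gradient step independent of the number of events. They bound the distance between the global minimizers of the discrete and continuous losses, and they warn that gradient descent may stop at a local minimum. Later analyses, for space-time processes (Siviero et al., 2024) and for estimating equations in fixed dimension (Davis & Kresin, 2026), also concern global minimizers. This leaves open whether any fast algorithm can match their accuracy.

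The closest results are in sparse linear regression. Zhang et al. (2014) separated polynomial-time sparse estimators from optimal ones on a fixed, ill-conditioned design. Gupte et al. (2024) obtained hardness for Gaussian designs from lattice problems, and Buhai et al. (2024) obtained it for improper learners from sparse PCA. Lin et al. (2026) gave a condition-number barrier for sparse optimization. These reductions choose the design. In a Hawkes model, the design is generated by the process: it is shift-invariant, its correlations are nonnegative, and every regressor carries its own Poisson noise. We know of no earlier computational-statistical gap for estimating the kernels of a fully observed MHP.

This paper establishes such a gap under Gap-ETH and finds its exact order. For a fixed finite dictionary of Raised Cosines, bounded rates and polynomially long recordings, fast estimators with unimodal kernels lose a factor $R^2$ in the worst case, where $R$ bounds the amplification of the network. A linear solve followed by a projection loses no more. We then build networks on which the same factor separates the recording lengths needed to recover latencies, for algorithms of any form.

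The reduction borrows three ideas from complexity theory. Solutions can be isolated by random sparse parities (Valiant & Vazirani, 1986; Calabro et al., 2008). Weak agreement can be amplified by list decoding and expanders (Goldreich & Levin, 1989; Alon et al., 1992; Kumar & Sivakumar, 1999). Weak hints about a solution do not destroy exponential hardness (Ghoshal et al., 2024).

## 2. Limits of fast inference for Hawkes processes

We first fix the model and two estimators, and then state the bounds. All proofs are in Appendix A.

### 2.1. Hawkes processes

Let $N=(N^1,\dots,N^p)$ be a stationary MHP with intensities
$$\lambda_i(t)=\mu_i+\sum_{j=1}^p\phi_{ij}*z_j(t),$$
where $z_j$ is the sum of Dirac masses at the events of $N^j$. The kernels are bounded, nonnegative and supported on $[0,1]$. Write $A=(\|\phi_{ij}\|_1)_{i,j}$ and $\bar\lambda_i=\mathbb E\lambda_i(0)$. Matrix norms are operator norms, and $\|\cdot\|_0$ counts nonzero entries.

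For $p\ge2$ and $R\ge3$, let $\mathcal N(p,R)$ be the set of processes for which $A$ has spectral radius below one and
$$\|A\|\le2,\qquad \|(I-A)^{-1}\|\le R,\qquad 1\le\bar\lambda_i\le2\quad\text{for all }i.$$
The entries of $(I-A)^{-1}$ are mean cascade sizes, so $R$ measures amplification.

The least-squares loss splits into one problem per component. We study component 1, called the *target*. A parameter $\theta=(\mu,g_1,\dots,g_p)$, with $\mu\in\mathbb R$ and $g_j\in L^2[0,1]$, defines $\lambda(t;\theta)=\mu+\sum_jg_j*z_j(t)$. Its excess population loss is
$$\mathcal E(\theta)=\mathbb E\big[(\lambda(0;\theta)-\lambda_1(0))^2\big].$$

### 2.2. Two estimators

**Kernels.** The Raised Cosine density on $[u,u+2\sigma]$ is
$$\kappa_{u,\sigma}(t)=\frac1{2\sigma}\Big(1-\cos\frac{\pi(t-u)}{\sigma}\Big).$$
Let $\mathcal D$ be any set of $K$ such densities supported in $[0,1]$. We assume that it contains $\kappa_-=\kappa_{1/8,1/8}$ and $\kappa_+=\kappa_{5/8,1/8}$, which peak at $1/4$ and $3/4$. Amplitudes are free, so we set
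$$\mathcal C=\{\alpha\kappa:\alpha\ge0,\ \kappa\in\mathcal D\},\qquad\Theta=\mathbb R\times\mathcal C^p.$$

A kernel is *unimodal* if it is nonnegative, nondecreasing up to some point and nonincreasing afterwards. Raised Cosines, Truncated Gaussians and Truncated Exponentials are unimodal for all values of their parameters. A kernel is *early* if it has more mass on $[0,1/2]$ than on $[1/2,1]$, and *late* otherwise.

The process is observed on $[-2,T]$, with $T$ an integer. For $M\ge2$, the well-specified class $\mathcal H=\mathcal H(p,R,T,M)$ consists of the processes in $\mathcal N(p,R)$ such that
$$\phi_{1j}\in\mathcal C\ \text{ for all }j,\qquad \mathbb P\Big(\sup_{[0,T]}\lambda_1>M\Big)\le0.01.$$

**The global minimizer.** Round each timestamp $t$ to the nearest point $\tilde t$ of $\Delta\mathbb Z$, where $T/\Delta$ is an integer. Let $\tilde\lambda(\cdot;\theta)$ be computed from the rounded timestamps. Up to normalization, the FaDIn loss of the target is
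$$\mathcal L_{\mathcal G}(\theta)=\frac1T\Big(\Delta\sum_{s=0}^{T/\Delta}\tilde\lambda(s\Delta;\theta)^2-2\sum_{t\in N^1\cap[0,T]}\tilde\lambda(\tilde t;\theta)\Big).$$
Let $\widehat\theta_\Delta$ be a global minimizer over $\Theta$.

**The projection estimator.** We define $\check\theta_\Delta$ in three steps:

1. Minimize $\mathcal L_{\mathcal G}$ with each $g_j$ ranging over the linear span of $\mathcal D$.
2. Replace each kernel by a nearest point of $\mathcal C$ in $L^2$.
3. Minimize $\mathcal L_{\mathcal G}$ again over the baseline alone.

The first step is a linear system of size at most $1+Kp$, built from FaDIn's precomputed arrays. For $\Delta=1/T$, the whole procedure takes polynomially many operations.

**Theorem 2.1.** *There are an absolute constant $C$ and a polynomial $T_0(p,R)$, with coefficients depending only on $\mathcal D$, such that the following holds for $T\ge T_0$ and $\Delta\le1/T$. For every process in $\mathcal H$, with probability at least $0.9$,*
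$$\mathcal E(\widehat\theta_\Delta)\le CM\,\frac{p\log K}{T},\qquad \mathcal E(\check\theta_\Delta)\le CM\,\frac{R^2p\log K}{T}.$$
*Conversely, for every estimator there is a process in $\mathcal H$ on which its excess loss is at least $p/(CT)$ with probability at least $1/3$.*

### 2.3. Impact of the computational budget

We use the randomized form of Gap-ETH (Dinur, 2016; Manurangsi & Raghavendra, 2017). Bounding the number of occurrences entails no loss of generality (Papadimitriou & Yannakakis, 1991).

**Hypothesis (Gap-ETH).** *There are $\delta_0,\epsilon_0\in(0,1)$ and $d_0$ with the following property. Consider 3-CNF formulas on $n_0$ variables, each occurring in at most $d_0$ clauses. No randomized algorithm running in time $O(2^{\delta_0n_0})$ distinguishes, with error at most $1/3$, satisfiable formulas from those in which every assignment violates more than $\epsilon_0n_0$ clauses.*

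In the computational lower bounds, $R$, $T$, $\Delta$ and the amplitude $a$ below are rational numbers computable from $p$ in time polynomial in $p$. Both $R$ and $T$ are polynomially bounded, and $R$ may be constant. Algorithms may be randomized, and they receive the rounded timestamps. An algorithm that returns a kernel must do so in a form from which "early" or "late" can be read in polynomial time. The constants in the next two theorems depend only on those in Gap-ETH.

**Theorem 2.2.** *Assume Gap-ETH. There is $c>0$ such that the following holds for $T\ge T_0$. For every estimator that runs in time $2^{cp}$ and returns unimodal kernels, and for infinitely many $p$, there is a process in $\mathcal H(p,R,T,2)$ on which*
$$\mathcal E\ \ge\ c\,\frac{R^2p}{T}$$
*with probability at least $0.9$.*

For fixed $\mathcal D$ and $M$, the optimal rate is therefore $p/T$ without a time limit and $R^2p/T$ for fast estimators with unimodal kernels. The lower bound allows any loss function and continuous shape parameters.

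Some restriction on the output is necessary. The proof of Theorem 2.1 gives excess loss $O(MKp/T)$ for the linear solution of step 1, whose kernels may be signed and multimodal. The next theorem concerns the latencies themselves and needs no such restriction.

**Theorem 2.3.** *Assume Gap-ETH. There are $c,C>0$ and, for each $R$ and amplitude $a>0$, a family of networks with the following properties. All their nonzero kernels are Raised Cosines, and each nonzero kernel of the target is $a\kappa_-$ or $a\kappa_+$. If $T\ge T_0$, $\Delta\le1/T$ and $a\le T^{-1/3}$, the networks of dimension $p$ belong to $\mathcal H(p,R,T,2)$, and:*

1. *If $T\ge C\log K/(a^2R^2)$, then on each network, with probability at least $0.9$, $\widehat\theta_\Delta$ correctly labels at least 99% of the target's nonzero kernels as early or late.*
2. *If $T\ge C\log K/a^2$, the same holds for $\check\theta_\Delta$.*
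3. *If $T\le c/a^2$, then for every algorithm running in time $2^{cp}$, and for infinitely many $p$, there is a network on which it labels at least 51% of them correctly with probability less than $0.1$. This holds even if the algorithm knows all parameters other than these labels.*

Staerman et al. (2023) define the goal of inference under misspecification as the best $\ell_2$ approximation of the intensity. The factor $R^2$ also governs this problem, even when the process is known exactly.

**Theorem 2.4.** *For every process in $\mathcal N(p,R)$, projecting each $\phi_{1j}$ on $\mathcal C$ and matching the mean intensity gives*
$$\mathcal E(\theta)\le18R^2\inf_\Theta\mathcal E.$$
*There is an absolute $c>0$ such that, for each rational $R\ge3$ and unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm always finds unimodal kernels and a baseline with $\mathcal E(\theta)\le cR^2\inf_\Theta\mathcal E$. Here the input is a process in $\mathcal N(p,R)$ whose kernels are sums of at most two Raised Cosines, given by rational parameters.*

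## 3. Hard networks

The construction gives the data two ways of revealing latencies. Sums of latency labels are measured precisely, through amplified fluctuations that several components share. Individual labels are measured only through the Poisson noise of single components, which is weaker by a factor of order $R^2$.

### 3.1. From equations to networks

A *$d$-system* is a set of equations $Bx=b$, with $B\in\{0,1\}^{m\times n}$ and $b\in\mathbb Z^m$, such that:

- every row and column of $B$ contains between 1 and $d$ ones;
- the variables are partitioned into pairs $\{j,\bar j\}$, and each *pair equation* $x_j+x_{\bar j}=1$ belongs to the system.

Fix a solution $y\in[0,1]^n$. The network has the target, one *relay* for each variable $j$, and one *source* for each equation $k$. We treat these index sets as disjoint, so $p=1+n+m\le(d+2)n$. Set
$$\rho=1-\frac2R,\qquad\gamma=\frac1{2d},\qquad\ell=\varepsilon(1-\rho),\qquad 0<a\le\frac1{2Rp},$$
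where $\varepsilon>0$ is a small rational depending only on $d$. Let $\psi_0$ and $\psi_1$ be the Raised Cosine densities on $[0,\ell]$ and $[1-\ell,1]$.

| Component | Baseline | Nonzero incoming kernels |
|---|---|---|
| source $k$ | $1-\rho$ | $\phi_{kk}=\rho\psi_0$ |
| relay $j$ | $1-\gamma\sum_kB_{kj}$ | $\phi_{jk}=\gamma B_{kj}\psi_1$ |
| target | $1$ | $\phi_{1j}=a\big(y_j\kappa_-+(1-y_j)\kappa_+\big)$ |

The delay in $\psi_1$ makes the influence of a source reach the target after more than one time unit. A fitted kernel from that source, being supported on $[0,1]$, cannot imitate it.

Write $\lambda_1^y$ for the intensity of the target and $\mathbb P_y$ for the law on $[-2,T]$. The joint law of the sources and relays does not depend on $y$.

**Proposition 3.1.** *The network belongs to $\mathcal N(p,R)$. Any two solutions $y,y'\in[0,1]^n$ satisfy*
$$\mathbb E\big[(\lambda_1^y(0)-\lambda_1^{y'}(0))^2\big]\le12a^2n,\qquad \mathrm{KL}(\mathbb P_y\,\|\,\mathbb P_{y'})\le12a^2n(T+2).$$

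For a parameter $\theta$, let $x(\theta)\in\{0,1\}^n$ indicate the relays whose kernels $g_j$ are early.

**Proposition 3.2.** *For every $d$ there are $\varepsilon,c_0>0$ such that, in the network above, every $\theta$ with unimodal kernels satisfies*
$$\mathcal E(\theta)\ge c_0a^2R^2\,\|Bx(\theta)-b\|_0.$$

Moving between solutions thus costs $O(a^2)$ per relay, while each violated equation costs order $a^2R^2$. A fractional solution is easy to compute, but a good unimodal fit requires an almost feasible binary vector.

### 3.2. Systems that determine their solution

A binary solution $x^*$ is *$\beta$-rigid* if every binary $x$ with $\|Bx-b\|_0\le\beta n$ agrees with $x^*$ on at least 99% of the coordinates.

**Proposition 3.3.** *Assume Gap-ETH. There are $d$ and $\beta,\delta>0$ with the following property. For every randomized algorithm that receives $(B,b)$ and runs in time $2^{\delta n}$, there are arbitrarily large $d$-systems with a $\beta$-rigid solution $x^*$ such that its output agrees with $x^*$ on at least 51% of the coordinates with probability less than $2^{-\delta n}$.*

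The family in Theorem 2.3 consists of all networks built from a $d$-system and a $\beta$-rigid solution $y=x^*$, for these values of $d$ and $\beta$.

## 4. Discussion

With a finite dictionary, a fine grid and a polynomially long recording, FaDIn's loss is rate-optimal on the class studied here. Under Gap-ETH, no initialization or optimizer can turn this into an efficient guarantee that is uniform in the amplification $R$. The projection estimator attains the best rate available to fast methods with unimodal kernels, and it uses only FaDIn's precomputations. The obstruction comes from the unknown latencies, since the problem is convex once the shapes are fixed.

The lower bounds are worst-case statements about networks with many weak, correlated inputs. Their constants are not optimized, and the gap appears only once $R$ exceeds a large constant. They do not predict that gradient descent fails on small networks such as those used for MEG data. The upper bounds are proved for finite dictionaries, and we do not determine the smallest admissible $T_0$.

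## A. Technical details

Throughout, $Q$ denotes a polynomial in $(p,R)$ whose coefficients depend only on $\mathcal D$. It may change from line to line. The polynomial $T_0$ is chosen large enough for each inequality below that compares $Q$ and $\log T$ with a positive power of $T$.

### A.1. Two lemmas

Let $\Gamma=\sum_{r\ge0}\phi^{*r}$ be the matrix resolvent. Its term $r=0$ is the identity matrix times the Dirac mass at zero.

**Lemma A.1.** *For a process in $\mathcal N(p,R)$ and $h_1,\dots,h_p\in L^2[0,1]$,*
$$\operatorname{Var}\Big(\sum_jh_j*z_j(0)\Big)=\sum_k\bar\lambda_k\Big\|\sum_jh_j*\Gamma_{jk}\Big\|_2^2.\tag{1}$$
*This quantity lies between $\frac19\sum_j\|h_j\|_2^2$ and $2R^2\sum_j\|h_j\|_2^2$.*

*Proof.* The spectral density matrix of the process is $(I-\hat\phi)^{-1}\operatorname{diag}(\bar\lambda)(I-\hat\phi)^{-*}$ (Hawkes, 1971). Plancherel's identity gives (1). At every frequency, $|\hat\phi|\le A$ and $|(I-\hat\phi)^{-1}|\le(I-A)^{-1}$ entrywise. The singular values of $(I-\hat\phi)^{-1}$ therefore lie in $[1/3,R]$. ∎

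Let $(e_l)$ be an orthonormal basis of the span of $\mathcal D$. These functions are Lipschitz on $\mathbb R$. Define
$$X(t)=\Big(1,\ \big(e_l*z_j(t)-\bar\lambda_j{\textstyle\int e_l}\big)_{j,l}\Big),\qquad\Sigma=\mathbb E\,X(0)X(0)^\top,\qquad\widehat\Sigma=\frac1T\int_0^TXX^\top dt.$$
Lemma A.1 gives $I/9\preceq\Sigma\preceq2R^2I$.

We use the representation of $N$ as a Poisson process of clusters (Hawkes & Oakes, 1974). Roots of type $j$ arrive at rate $\mu_j\le2$. Their clusters have size $Z_j$ and duration at most $Z_j-1$.

**Lemma A.2.** *For a process in $\mathcal N(p,R)$ and $T\ge2$:*

*(a) $\mathbb Ee^{sZ_j}\le2$ for $s=1/(4pR^2)$.*

*(b) With probability at least $0.99$, every unit interval in $[-2,T]$ contains at most $Q\log T$ events.*

*(c) With probability at least $0.99$, $\|\widehat\Sigma-\Sigma\|\le Q/\sqrt T$.*

*Proof.* (a) Let $v=(I-A^\top)^{-1}\mathbf 1$. Its entries lie in $[1,\bar v]$, where $\bar v=R\sqrt p$. The vectors $f^{(r)}$ of log moment generating functions at $s$, for clusters cut after $r$ generations, satisfy
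$$f^{(0)}=0,\qquad f^{(r+1)}=s\mathbf 1+A^\top(e^{f^{(r)}}-\mathbf 1).$$
Suppose $f^{(r)}\le2sv$. Using $e^x-1\le x+x^2$ on $[0,1]$, $A^\top v=v-\mathbf 1$ and $4s\bar v^2=1$, we get
$$f^{(r+1)}\le s\mathbf 1+2s(1+2s\bar v)(v-\mathbf 1)\le2sv.$$
Monotone convergence gives $\mathbb Ee^{sZ_j}\le e^{2s\bar v}\le2$.

(b) A cluster of size $Z$ meets a given unit interval $I$ for a set of root times of measure at most $Z$. The exponential formula for Poisson processes gives
$$\log\mathbb Ee^{sN(I)/2}\le\sum_j\mu_j\mathbb E[Z_je^{sZ_j/2}]\le Q,$$
where $N(I)$ counts events of all types. Apply Markov's inequality and a union bound over the unit intervals with integer endpoints. The same bound gives $\mathbb EN(I)^2\le Q$.

(c) The Poincaré inequality bounds the variance of a square-integrable Poisson functional by the expected squared effect of adding one point, integrated against the intensity measure (Last & Penrose, 2017, Theorem 18.7). Here a point is a cluster.

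Adding a cluster with event times $\tau_1,\dots,\tau_Z$ changes an entry of $T\widehat\Sigma$ by at most
$$Q\sum_{i=1}^Z\big(Z+N([\tau_i-1,\tau_i+1])\big).$$
Given the cluster, this has second moment at most $QZ^4$. The change is zero unless the root lies in an interval of length $T+Z$. By (a), each entry of $T\widehat\Sigma$ has variance at most $QT$. Sum over the entries and apply Markov's inequality. ∎

### A.2. Proof of Theorem 2.1

The upper bounds follow the usual scheme of controlling a Gram matrix and a martingale, as in Hansen et al. (2015).

**Reduction to a quadratic form.** For kernels in the span of $\mathcal D$, write $\lambda(t;\theta)=w^\top X(t)$. The coordinate $w_0$ is the mean of $\lambda(0;\theta)$, and the other coordinates are those of the kernels. The true parameter $w^*$ satisfies $\|w^*\|\le Q$. With $\|w\|_\Sigma^2=w^\top\Sigma w$, we have $\mathcal E(\theta)=\|w-w^*\|_\Sigma^2$.

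The loss has the form $w^\top\widetilde\Sigma w-2w^\top\widetilde Y$. Its continuous counterpart has matrix $\widehat\Sigma$ and vector $\widehat\Sigma w^*+\xi$, where
$$\xi=\frac1T\int_0^TX(t)\,\big(dN^1_t-\lambda_1(t)\,dt\big).$$

Let $\Omega$ be the event on which Lemma A.2(b) and (c) hold and $\sup_{[0,T]}\lambda_1\le M$. It has probability at least $0.97$. On $\Omega$, we have $\|X(t)\|\le Q\log T$. Moving $t$ and all timestamps by at most $\Delta$ changes $X(t)$ by at most $Q\Delta\log T$. Since $\Delta\le1/T$, it follows that
$$\|\widetilde\Sigma-\Sigma\|\le\frac Q{\sqrt T},\qquad \widetilde Y-\widetilde\Sigma w^*=\xi+r,\qquad\|r\|\le\frac{Q\log^2T}T.\tag{2}$$
In particular, $\widetilde\Sigma\succeq\Sigma/2$, and both estimators exist on $\Omega$.

A martingale with jumps bounded by $J$ exceeds $\sqrt{2Vx}+2Jx$, while having predictable variation at most $V$, with probability at most $e^{-x}$ (van de Geer, 1995). Fix $v$ with $\|v\|_\Sigma\le1$. We apply this inequality to the predictable integrand $v^\top X\,\mathbf 1\{\|X\|\le Q\log T\}$. On $\Omega$, its predictable variation is at most $MTv^\top\widehat\Sigma v\le2MT$. Hence
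$$\mathbb P\Big(\Omega,\ |v^\top\xi|\ge2\sqrt{\frac{Mx}T}+\frac{Qx\log T}T\Big)\le2e^{-x}.\tag{3}$$

**The global minimizer.** The error $h=\widehat w-w^*$ belongs to one of $K^p$ fixed subspaces of dimension at most $2p+1$. Their unit spheres for $\|\cdot\|_\Sigma$ have $1/2$-nets with at most $K^p5^{2p+1}$ points in total. Apply (3) to these points with $x=Cp\log K$. On $\Omega$, outside an event of probability $0.01$, we obtain
$$h^\top\xi\le C\|h\|_\Sigma\sqrt{Mp\log K/T}.$$
Optimality gives
$$\tfrac12\|h\|_\Sigma^2\le h^\top\widetilde\Sigma h\le2h^\top(\xi+r).$$
Together with (2) and $\|h\|\le3\|h\|_\Sigma$, this proves the first bound.

**The projection estimator.** Apply (3) to the rescaled coordinate vectors. On $\Omega$, outside an event of probability $0.02$, we have $\|\xi\|\le Q\sqrt{M/T}$ and $|\xi_0|\le C\sqrt{M/T}$. By (2), the linear solution $\bar w$ then satisfies
$$\bar w-w^*=\widetilde\Sigma^{-1}(\xi+r)=\Sigma^{-1}\xi+r',\qquad\|r'\|\le\sqrt{M/T}.$$

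Let $\bar g_j$ be its kernels and $\check g_j$ their projections. Since $\phi_{1j}\in\mathcal C$,
$$\|\check g_j-\phi_{1j}\|_2^2\le2\langle\check g_j-\phi_{1j},\ \bar g_j-\phi_{1j}\rangle.$$
The difference $\check g_j-\phi_{1j}$ lies in one of $K$ fixed subspaces of dimension at most two. Let $U_j$ be the union of orthonormal bases of these subspaces, viewed as vectors supported on block $j$. Then
$$\|\check g_j-\phi_{1j}\|_2^2\le16\max_{u\in U_j}(u^\top\Sigma^{-1}\xi)^2+16\|r'_j\|^2.$$

We have $|U_j|\le2K$ and $\|\Sigma^{-1}u\|_\Sigma\le3$. By (3), the expectation of the maximum on $\Omega$ is at most $CM\log K/T$. Markov's inequality therefore gives
$$\sum_j\|\check g_j-\phi_{1j}\|_2^2\le CMp\log K/T$$
outside a further event of probability $0.01$.

Now set $h=\check w-w^*$. Refitting the baseline imposes $(\widetilde\Sigma h)_0=\xi_0+r_0$. As $(\Sigma h)_0=h_0$, we get
$$|h_0|\le|\xi_0|+\|r\|+\|\widetilde\Sigma-\Sigma\|\,\|h\|.$$
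Thus $\|h\|^2\le CMp\log K/T$, and $\Sigma\preceq2R^2I$ proves the second bound. The excluded events have total probability below $0.1$.

**The converse.** Let components $2,\dots,p$ be independent unit-rate Poisson processes. Take $\mu_1=1$, $\phi_{11}=0$ and $\phi_{1j}\in\{a\kappa_-,a\kappa_+\}$ for $j\ge2$, with $a=1/(50\sqrt T)$. These processes belong to $\mathcal N(p,R)$, and to $\mathcal H$ by Lemma A.2(b).

Given the other components, the target is a Poisson process. For intensities $\lambda,\lambda'\ge1$, the Kullback–Leibler divergence between Poisson processes is
$$\int\Big(\lambda\log\frac\lambda{\lambda'}-\lambda+\lambda'\Big)\le\int(\lambda-\lambda')^2.\tag{4}$$
Since $\|\kappa_--\kappa_+\|_2^2=12$, changing one kernel gives divergence at most $12a^2(T+2)$. By Pinsker's inequality, the total variation distance is at most $0.1$.

Choose the kernels uniformly at random, and assign each estimated kernel to the nearer of $a\kappa_-$ and $a\kappa_+$. Each assignment is wrong with probability at least $0.45$. At least a tenth of them are therefore wrong with probability at least $1/3$. Each wrong assignment contributes at least $3a^2$ to the squared kernel error. Lemma A.1 concludes the proof. ∎

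### A.3. Proof of Proposition 3.1

Write $A=A_0+A_1$, where $A_0$ contains the self-excitation of the sources. The two nonzero blocks of $A_1$ occupy disjoint rows and columns. Their norms are $\gamma\|B\|\le1/2$ and $a\sqrt n\le1/2$, so $\|A_1\|\le1/2$ and $\|A\|\le2$.

The matrix $A$ is triangular in a suitable order, with spectral radius $\rho$. Since $A_0A_1=0$, we have $I-A=(I-A_0)(I-A_1)$. Hence
$$\|(I-A)^{-1}\|\le\frac2{1-\rho}=R.$$
Sources and relays have mean rate 1, and the target has mean rate $1+an\le2$.

The difference of the two intensities is $\sum_jh_j*z_j$, where the sum is over relays and
$$h_j=a(y_j-y_j')(\kappa_--\kappa_+).$$
It has mean zero. In (1), the term of source $k$ vanishes because $\sum_jB_{kj}(y_j-y'_j)=0$. The term of the target also vanishes. The relay terms sum to $12a^2\|y-y'\|_2^2\le12a^2n$. Conditioning on all sources and relays and applying (4) gives the bound on the divergence. ∎

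### A.4. Proof of Proposition 3.2

Constants in $O(\cdot)$ depend only on $d$, and we take $\varepsilon\le1/32$. Since $a^2R^2m\le1$, the claim holds when $\mathcal E(\theta)\ge\varepsilon^2$. We therefore assume $\mathcal E(\theta)<\varepsilon^2$.

The excess loss is at least the variance (1), with $h_i=g_i-\phi_{1i}$ for every component $i$. The target excites no component, so its term gives $\|g_1\|_1\le\|g_1\|_2\le\varepsilon$.

**The term of a source.** Let
$$q=(1-\rho)\sum_{r\ge0}\rho^r\psi_0^{*r}.$$
This is a probability measure on $[0,\infty)$ with mean at most $\ell\rho/(1-\rho)\le\varepsilon$. In particular, $q([0,1/16])\ge1/2$.

For an equation $k$ with $d_k$ variables, set
$$F_k=\frac1a\sum_jB_{kj}\phi_{1j}=b_k\kappa_-+(d_k-b_k)\kappa_+,\qquad G_k=\frac1a\sum_jB_{kj}g_j.$$
The nonzero entries in column $k$ of the resolvent are
$$\Gamma_{kk}=\tfrac R2q,\qquad\Gamma_{jk}=\gamma B_{kj}\,\psi_1*\Gamma_{kk},\qquad\Gamma_{1k}=\gamma a\,F_k*\psi_1*\Gamma_{kk}.$$
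The term of source $k$ in (1) is therefore $(\gamma aR/2)^2\|H_k\|_2^2$, where
$$H_k=q*\psi_1*(G_k-F_k)+\frac{q*g_k}{\gamma a}+q*\psi_1*F_k*g_1.\tag{5}$$
Call $k$ *good* if $\|H_k\|_2\le\varepsilon$, and *bad* otherwise. There are at most $4\mathcal E(\theta)/(\gamma aR\varepsilon)^2$ bad equations.

**Masses in a good equation.** The only negative contribution to (5) is $-q*\psi_1*F_k$. It has mass at most $d$ in absolute value and vanishes on $[0,17/16]$.

Integrating (5) over $[0,17/16]$ gives $\|g_k\|_1/(\gamma a)=O(\varepsilon)$. The last two terms of (5) thus have total mass $O(\varepsilon)$. Integrating over $[0,3]$ gives $\|G_k\|_1=O(1)$.

Let $\chi:\mathbb R\to[0,1]$ be 16-Lipschitz and supported in $[-1,2]$. A random variable with law $q*\psi_1$ has mean absolute distance at most $2\varepsilon$ from 1. Integrating (5) against $\chi(\cdot-1)$ therefore gives
$$\int\chi\,(G_k-F_k)=O(\varepsilon).$$

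First take $\chi=1$ on $[7/16,9/16]$ and $\chi=0$ outside $[3/8,5/8]$. As $F_k$ vanishes on the latter interval, $\int_{7/16}^{9/16}G_k=O(\varepsilon)$. Next take $\chi=1$ on $[0,7/16]$ and $\chi=0$ on $[9/16,1]$, and then its mirror image. This yields
$$\int_0^{1/2}G_k=b_k+O(\varepsilon),\qquad\int_{1/2}^1G_k=d_k-b_k+O(\varepsilon).\tag{6}$$

**Rounding.** Let $E_j$ and $L_j$ be the masses of $g_j/a$ on $[0,1/2]$ and $[1/2,1]$. If $g_j$ has a mode in $[0,1/2]$, it is nonincreasing on $(1/2,1]$, so
$$\int_{1/2}^1g_j\le8\int_{1/2}^{9/16}g_j.$$
The other case is symmetric. Hence $\min(E_j,L_j)=O(\varepsilon)$ whenever $j$ occurs in a good equation.

Suppose that the pair equation of $\{j,\bar j\}$ is good. By (6), both $E_j+E_{\bar j}$ and $L_j+L_{\bar j}$ equal $1+O(\varepsilon)$. One member of the pair must then have masses $(1,0)+O(\varepsilon)$, and the other $(0,1)+O(\varepsilon)$. Thus $E_j=x(\theta)_j+O(\varepsilon)$.

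If equation $k$ and the pair equations of all its variables are good, (6) gives $(Bx(\theta))_k=b_k+O(\varepsilon)$. Both $(Bx(\theta))_k$ and $b_k$ are integers, so they are equal for small $\varepsilon$. Each bad equation accounts for at most $1+2d$ violated equations. The bound on the number of bad equations concludes the proof. ∎

### A.5. Proof of Proposition 3.3

**Encoding constraints as equations.** Consider Boolean constraints of bounded arity, each individually satisfiable, with each variable occurring a bounded number of times. For each constraint $P$ and each local assignment $s$ that satisfies it, introduce a variable $w_{P,s}$. Impose
$$\sum_sw_{P,s}=1,\qquad x_i+\sum_{s:\,s_i=0}w_{P,s}=1\quad\text{for each variable }i\text{ of }P.\tag{7}$$
Then add a complement and a pair equation for every variable.

This gives a $d$-system of linear size, with $d$ bounded. Every satisfying assignment extends to a binary solution. If a binary vector satisfies (7) for $P$, its restriction $x$ satisfies $P$. The restriction therefore violates no more constraints than the vector violates equations.

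**Constants.** Let $\zeta=\delta_0/20$ and $J=\lceil1/\zeta\rceil$. Choose the following constants in order.

- Take $\epsilon\in(0,\epsilon_0/2)$ so small that a set of size $d_0n_0$ has at most $2^{\zeta n_0}$ subsets of size at most $\epsilon n_0$.
- Take $D$ such that $D$-regular multigraphs of every size, with nontrivial normalized eigenvalues at most $\sqrt{\zeta/200}$ in modulus, can be built in polynomial time. By the expander mixing lemma, every set of density at least $1/200$ in such a graph is adjacent to all but a fraction $\zeta$ of the vertices (see Hoory et al., 2006).
- Set $\ell_0=\lceil16/\zeta\rceil$.
- Take $\eta>0$ such that $\eta D\ell_0\le0.001$ and Hamming balls of radius $\eta n_0$ have at most $2^{\zeta n_0}$ points.

Consider a satisfiable formula as in Gap-ETH, with $n_0$ large. After adding fewer than $\ell_0$ unused variables, we may assume that $\ell_0$ divides $n_0$.

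**Step 1: isolating a nearly satisfying assignment.** Let $S_i$ be the set of assignments violating at most $i\epsilon n_0/J$ clauses. Since $|S_0|\ge1$ and $|S_J|\le2^{n_0}$, some $i<J$ satisfies
$$|S_{i+1}|\le2^{\zeta n_0}|S_i|.$$
Set $r=\lceil\log_2|S_i|+3\zeta n_0\rceil$, which is at most $2n_0$. The reduction guesses $r$.

Draw a linear map $H:\mathbb F_2^{n_0}\to\mathbb F_2^r$ with independent rows. Each row is the sum of $t$ independent uniform coordinates, where $t$ is a large odd constant. If $\|v\|_0\ge\eta n_0$, a row vanishes at $v$ with probability at most
$$\tfrac12\big(1+(1-2\eta)^t\big)\le2^{-1+\zeta/8}.$$
For a small constant $\beta_1\in(0,\epsilon/J)$, a union bound over the set of nonvanishing rows gives
$$\mathbb P\big(\|Hv\|_0\le2\beta_1n_0\big)\le2^{-r+\zeta n_0}.$$

Call $x^\circ\in S_i$ *isolated* if $\|H(x-x^\circ)\|_0>2\beta_1n_0$ for every $x\in S_{i+1}$ at distance at least $\eta n_0$ from it. Each point of $S_i$ fails to be isolated with probability at most
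$$|S_{i+1}|\,2^{-r+\zeta n_0}\le2^{-\zeta n_0}.$$
So with probability at least $3/4$, at least half of $S_i$ is isolated.

Delete every row that uses a variable drawn more than $d_1$ times overall, and call the remaining map $H'$. Each of the $rt$ draws is repeated at most $2t$ times on average. The expected number of deleted rows is thus at most $4t^2n_0/d_1$. For a large constant $d_1$, at most $\beta_1n_0$ rows are deleted with probability at least $3/4$.

Suppose both events occur. Two isolated points with the same image under $H'$ are within distance $\eta n_0$. The isolated points therefore have at least $\frac12|S_i|2^{-\zeta n_0}$ distinct images. A uniformly random vector $\sigma$ equals $H'x^\circ$ for some isolated $x^\circ$ with probability at least $2^{-4\zeta n_0-2}$.

The reduction draws $\sigma$, guesses the set of at most $\epsilon n_0$ clauses violated by $x^\circ$, and removes them. It adds the constraints $H'x=\sigma$, and aborts if one of them is unsatisfiable on its own. For large $n_0$, all these choices succeed with probability at least $2^{-6\zeta n_0}$.

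On success, $x^\circ$ satisfies all the constraints. An assignment $x$ violating at most $\beta_1n_0$ of them belongs to $S_{i+1}$ and has $\|H(x-x^\circ)\|_0\le2\beta_1n_0$. Therefore
$$x\text{ violates at most }\beta_1n_0\text{ constraints}\quad\Longrightarrow\quad\|x-x^\circ\|_0<\eta n_0.\tag{8}$$

**Step 2: adding parities.** Split the variables into $n_0/\ell_0$ groups of size $\ell_0$, and identify the groups with the vertices of the expander. The *block* $x_v$ lists the $D\ell_0$ variables in the groups adjacent to $v$, with multiplicity.

For every block $v$ and every $u\in\mathbb F_2^{D\ell_0}$, add a variable $\pi_{v,u}$ and the constraint
$$\pi_{v,u}=\langle u,x_v\rangle\pmod2.$$
Encode all constraints by (7). For each parity variable $\pi$, add $L$ pairs of *copies* $(\pi',\bar\pi')$, with equations $\pi'+\bar\pi=1$ and $\pi'+\bar\pi'=1$. Choose the constant $L$ so that copies make up at least 99.5% of the variables.

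We obtain a $d$-system with $n_0\le n\le\Lambda n_0$ variables, for constants $d$ and $\Lambda$. Let $x^*$ be the solution extending $x^\circ$.

We check that $x^*$ is $\beta$-rigid for $\beta=\min(\beta_1/\Lambda,\ 0.002/L)$. Consider a binary vector violating at most $\beta n$ equations. By (8), its restriction differs from $x^\circ$ in at most a fraction $\eta D\ell_0\le0.001$ of the blocks. In any other block, a copy is correct unless an equation defining it or its parity variable is violated. Each violated equation affects at most $2L$ copies in this way. The fraction of disagreements with $x^*$ is therefore at most
$$0.005+0.001+2L\beta\le0.01.$$

**Step 3: decoding.** Suppose a vector agrees with $x^*$ on at least 51% of the coordinates. It then agrees on at least 50.5% of the copies. Each copy of $\pi_{v,u}$ gives a prediction of $(-1)^{\pi_{v,u}}$, with the sign reversed for complements. Let $f_v(u)\in[-1,1]$ be the average of these predictions, and set
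$$\hat f_v(s)=\mathbb E_u\big[f_v(u)(-1)^{\langle u,s\rangle}\big].$$

The average of $\hat f_v(x^\circ_v)$ over the blocks is at least $0.01$. Hence $x_v^\circ$ belongs to the list $\{s:\hat f_v(s)\ge1/200\}$ for at least a fraction $1/200$ of the blocks. By Parseval's identity, every list has at most $200^2<2^{16}$ elements.

For each block, choose at random either an element of its list or to abstain. With probability at least $2^{-16n_0/\ell_0}\ge2^{-\zeta n_0}$, we choose $x_v^\circ$ whenever it is listed and abstain otherwise. By expansion, this determines all but $\zeta n_0$ variables. Guessing the rest recovers $x^\circ$ with total probability at least $2^{-2\zeta n_0}$.

**Conclusion.** Set $\delta=\zeta/\Lambda$, and suppose that an algorithm contradicts the proposition for all large systems. Run Steps 1 and 2, this algorithm, and Step 3.

One trial takes time $2^{\zeta n_0}\mathrm{poly}(n_0)$. On a satisfiable formula, it finds an assignment violating at most $\epsilon n_0$ clauses with probability at least $2^{-9\zeta n_0}$. In the other case of Gap-ETH, no such assignment exists. Repeating the trial distinguishes the two cases in time $2^{10\zeta n_0}\mathrm{poly}(n_0)$, which contradicts Gap-ETH. ∎

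### A.6. Proof of Theorem 2.3

Use the family defined in Section 3.2. The conditions $a\le T^{-1/3}$ and $T\ge T_0$ ensure that $a\le1/(2Rp)$. By Lemma A.2(b),
$$\sup_{[0,T]}\lambda_1\le1+aQ\log T\le2$$
with probability at least $0.99$. With Proposition 3.1, this places the networks in $\mathcal H(p,R,T,2)$.

**Parts 1 and 2.** By Proposition 3.2 and rigidity, every $\theta$ with unimodal kernels satisfies
$$\mathcal E(\theta)\le c_0\beta a^2R^2n\quad\Longrightarrow\quad x(\theta)\text{ agrees with }x^*\text{ on at least 99\% of the relays}.\tag{9}$$
Since $p\le(d+2)n$, the two bounds of Theorem 2.1 give the claims for $C$ large enough.

**Part 3.** Suppose that, for all large $p$ and on every network of the family, an algorithm reaches 51% with probability at least $0.1$. Take a $d$-system with an unknown $\beta$-rigid solution $x^*$. Compute a rational solution $y\in[0,1]^n$ by linear programming, simulate data from $\mathbb P_y$, and run the algorithm. Every parameter other than the labels is known and can be passed to it.

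The simulation takes polynomial time, up to an error of $2^{-p}$ in total variation. Indeed, by Lemma A.2(a) and Poisson tail bounds, we may truncate the root times, the number of clusters and their sizes at polynomial bounds. Root times are uniform, so polynomially many extra bits of precision give the correct rounded timestamps except with exponentially small probability.

Let $F$ be the event that the output agrees with $x^*$ on at least 51% of the coordinates. The data processing inequality and Proposition 3.1 give
$$\mathbb P_{x^*}(F)\log\frac1{\mathbb P_y(F)}\le\mathrm{KL}(\mathbb P_{x^*}\|\mathbb P_y)+\log2\le36cn+\log2.$$
Thus $\mathbb P_y(F)\ge2^{-10}e^{-360cn}$.

For $c$ small enough and $n$ large, the whole procedure runs in time $2^{\delta n}$ and succeeds with probability at least $2^{-\delta n}$, after subtracting the simulation error. This contradicts Proposition 3.3. ∎

### A.7. Proof of Theorem 2.2

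Let $c_1$ be the constant in part 3 of Theorem 2.3. Choose a rational $a$ with $c_1/4\le a^2T\le c_1$. Then $a\le T^{-1/3}$ for large $p$.

For $c$ small enough, the inequality $\mathcal E(\theta)<cR^2p/T$ implies the hypothesis of (9). The labels $x(\theta)$ are then at least 99% correct, and they are computed in time $2^{c_1p}$. By part 3 of Theorem 2.3, for infinitely many $p$ this has probability less than $0.1$ on some network of the family. ∎

### A.8. Proof of Theorem 2.4

Let $g_j$ be a projection of $\phi_{1j}$ on $\mathcal C$, and choose the baseline to match the mean intensity. The excess loss is then a variance. For any $\theta'=(\mu',g')\in\Theta$, Lemma A.1 gives
$$\mathcal E(\theta)\le2R^2\sum_j\|g_j-\phi_{1j}\|_2^2\le2R^2\sum_j\|g'_j-\phi_{1j}\|_2^2\le18R^2\,\mathcal E(\theta').$$

For the lower bound, the distinguishing problem in the statement of Gap-ETH is NP-hard for some absolute constants $\epsilon_0$ and $d_0$ (Arora et al., 1998; Papadimitriou & Yannakakis, 1991). Encode such a formula by (7), with $n=O(n_0)$ variables. If the system has no solution in $[0,1]^n$, the formula is unsatisfiable. Otherwise, compute a rational solution $y$ and build its network with $a=1/(2Rp)$.

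If the formula is satisfiable, the system has a binary solution. Proposition 3.1 then gives $\inf_\Theta\mathcal E\le12a^2n$. By Proposition 3.2, any $\theta$ with unimodal kernels and approximation ratio $cR^2$ satisfies
$$\|Bx(\theta)-b\|_0\le12cn/c_0.$$
For a small absolute constant $c$, the restriction of $x(\theta)$ violates at most $\epsilon_0n_0$ clauses. In the other case, no assignment has this property. Checking the restriction therefore decides an NP-hard problem. ∎
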